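# Forgiving Unreliable Agents in Decentralized ADMM: A Sharp One-Third Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the robust ADMM algorithm ROAD, an agent that distrusts a neighbor uses its own value in place of the neighbor's, and never trusts that neighbor again. This paper asks what happens if the substitution is made only in the rounds where a link or an agent is unreliable. First, we show that if links are suspended independently, each with probability below 1/3, the iterates converge to an exact minimizer on every connected network, for all convex costs and every penalty parameter. The same bound on the link suspension probability suffices for network-wide outages and for independent, equally frequent agent absences. The constant 1/3 is optimal in all three models. Next, for quadratic costs, we determine the reciprocal of the critical link probability of every network up to an additive constant. For edge-transitive networks we do so for all convex costs. Finally, we show that an agent that never lies can cause exponential divergence by staying silent in an arbitrarily small fraction of the rounds.

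## 1 Introduction

Consider $D$ agents that seek a common solution of

$$\min_{x\in\mathbb R^N}\ \sum_{i=1}^D f_i(x),\tag{1}$$

where only agent $i$ knows the convex cost $f_i$. Decentralized ADMM [2] solves (1) with one broadcast per agent per round. It is node-based: an agent stores two vectors, however many neighbors it has.

To protect this iteration from unreliable agents, Li, Kailkhura, Goldhahn, Ray and Varshney [1] proposed ROAD. Once the accumulated deviation between two neighbors exceeds a threshold, the received value is replaced by the agent's own. The accumulated deviation cannot decrease, so the replacement is permanent. However, many faults are transient, and an agent that recovers still holds useful data. It is therefore natural to substitute only while the fault lasts. We ask how often this can be done without destroying convergence.

**Related work.** Several variants of ADMM converge on randomly failing networks [3, 4, 5]. They keep variables for every link and freeze them while the link is down. Majzoobi et al. [6] also study a variant with less storage, for networks that stay connected in every round. Bastianello et al. [5, Remark 4] describe this connectivity requirement as the limitation of node-based ADMM. Yau et al. [7] analyze a node-based primal-dual method that drops missing links in the same way as we do, assuming smooth costs and sufficiently small, network-dependent step sizes. The recent method of [8] handles nonsmooth costs with a different, gossip-type iteration. We know of no earlier threshold for the substitution rule of [1].

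Our proofs borrow several ideas. Second-moment tests for unreliable channels come from networked control [9], and instability caused by link failures is known in linear averaging networks [10]. Lemma 1 uses a Zames–Falb multiplier [11, 12]. Effective resistances measure the variance of link sampling, as in [13]. The proof of Theorem 1 follows the stochastic quasi-Fejér method [14]. We use no theorem from [1].

**Contributions.** We show that node-based ADMM with substitution needs no smoothness, step size restriction or connectivity in individual rounds. It tolerates any suspension probability below 1/3, and no larger constant works for all networks. We then locate the threshold of an individual network in terms of its electrical properties. Finally, we show that no positive fraction of adversarially timed suspensions is safe.

## 2 Problem Formulation

### 2.1 Decentralized ADMM with Suspended Links

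The network is a connected simple graph with $D\ge2$ agents and $E$ links. Agent $i$ has neighbor set $\mathcal N_i$ and degree $n_i$. Let $W=\operatorname{diag}(n_i)$, let $B$ be an oriented $E\times D$ incidence matrix, and let $L_-=B^TB$. These matrices act blockwise on stacked vectors, and $f(x)=\sum_i f_i(x_i)$.

In round $k$, the link $e=\{i,j\}$ is *active* ($\chi_e^k=1$) or *suspended* ($\chi_e^k=0$) at both of its ends. Agent $i$ sets $z_{ij}^k=x_j^k$ in the first case and $z_{ij}^k=x_i^k$ in the second. Given a penalty $c>0$, and starting from $x^0=0$ and $\alpha^0=0$, the updates are

$$\begin{aligned}
&\partial f_i(x_i^{k+1})+\alpha_i^k+2cn_ix_i^{k+1}\ \ni\ cn_ix_i^k+c\sum_{j\in\mathcal N_i}z_{ij}^k,\\
&\alpha_i^{k+1}=\alpha_i^k+c\sum_{j\in\mathcal N_i}\big(x_i^{k+1}-z_{ij}^{k+1}\big).
\end{aligned}\tag{2}$$

With every link active, this is the algorithm of [2]. Active links carry correct values, so we study the effect of the substitution itself and leave fault detection aside.

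### 2.2 Problem Assumptions

**Assumption 1.** Each $f_i$ is closed, proper and convex. There exist $x^*$ and $g_i^*\in\partial f_i(x^*)$ with $\sum_i g_i^*=0$.

For real-valued convex costs, this only says that (1) has a minimizer. We write $f^*$ for the optimal value.

**Assumption 2.** The vectors $\chi^1,\chi^2,\dots$ are independent and identically distributed, with $p_e=\mathbb P(\chi_e^k=1)>0$ and $q_e=1-p_e$.

Links may be dependent within a round. Three models are of particular interest.

- **Independent links.** The variables $\chi_e^k$ are independent.
- **Independent agents.** Each agent is absent with the same probability $\beta$, independently. An absent agent continues to compute with all its links suspended, so $q_e=1-(1-\beta)^2$.
- **Common outages.** All links are suspended together, with probability $q$. A star with one unreliable hub is an example.

**Definition 1.** Iteration (2) is *stable* if $\sum_k\mathbb E\|Bx^k\|^2<\infty$. It is *unstable* if $\limsup_k(\mathbb E\|Bx^k\|^2)^{1/k}>1$.

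Instability rules out convergence to consensus in mean square. It makes no claim about individual sample paths.

## 3 Convergence Analysis

Both assumptions hold throughout this section. Proofs are given in the supplementary materials.

### 3.1 Convex Case

**Theorem 1.** *If (2) is stable, all $x_i^k$ converge to a common random minimizer of (1), almost surely and in mean square. Moreover, $\hat x_T=\frac1T\sum_{k=1}^Tx^k$ satisfies*

$$\mathbb E|f(\hat x_T)-f^*|+\mathbb E\|B\hat x_T\|=\mathcal O(1/T).$$

Thus stability gives exact convergence at the usual ergodic rate of ADMM. To state when it holds, let $\gamma_{ee'}$ be the correlation coefficient of $\chi_e^k$ and $\chi_{e'}^k$, taken as zero if either is constant. Define

$$\rho_e=\frac12\sum_{i\in e}\frac1{n_i}\sum_{e'\ni i}|\gamma_{ee'}|\ \le\ 1 .$$

**Theorem 2.** *Iteration (2) is stable, for all costs and all $c>0$, under any one of the following conditions.*

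- *(a) Every link has $q_e\le1/3$ and $\rho_e\le9/10$.*
- *(b) Outages are common and $q<1/3$.*
- *(c) Every link has $q_e\le0.315$.*

**Theorem 3.** *Let the network be bipartite, with common outages and $q>1/3$. For every $c>0$, there are scalar strongly convex quadratic costs for which (2) is unstable.*

If $D\ge3$, every link has an end of degree at least two, so independent links have $\rho_e\le3/4$. With independent agents, adjacent links have correlation at most $(1-\beta)/(2-\beta)\le1/2$, which gives $\rho_e\le7/8$. If $D=2$, all three models coincide. This yields our main result.

**Corollary 1.** *In each of the three models, $\max_e q_e<1/3$ guarantees the conclusions of Theorem 1 for every network, all costs and all $c>0$. In none of them can $1/3$ be replaced by a larger number.*

**Remark 1.** For arbitrary dependence within a round, the best constant lies between $0.315$ and $1/3$. We have not closed this gap.

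### 3.2 Effect of the Network Structure

Let $Y=BL_-^\dagger B^T$, the orthogonal projection onto the range of $B$. Its diagonal entry $R_e$ is the effective resistance of link $e$. Define

$$\kappa=\frac{2E}{D-1},\qquad \Lambda=\text{the largest eigenvalue of the matrix }\big(Y_{ee'}^2\big)_{e,e'} .$$

**Theorem 4.** *Let the links be independent, with $p_e=p\in(0,1)$ and $q=1-p$. Fix $c>0$.*

- *(a) Iteration (2) is stable for all convex costs if every link $e=\{i,j\}$ satisfies*
$$\frac{q}{2p}R_e+\frac58\Big(\frac1{n_i}+\frac1{n_j}\Big)<1 .$$
- *(b) It is unstable for some scalar strongly convex quadratic costs if $1/p>\kappa+1/4$.*
- *(c) It is stable for all convex quadratic costs if $1/p<2/\Lambda-3/2$.*
- *(d) It is unstable for some strongly convex quadratic costs on $\mathbb R^D$ if $1/p>2/\Lambda+1$.*

Parts (c) and (d) place the critical value of $1/p$ for quadratic costs in an interval of length $5/2$, on every network.

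On an edge-transitive network, $R_e$ and $1/n_i+1/n_j$ do not depend on the link. Their sums over the links are $D-1$ and $D$, respectively. Parts (a) and (b) then nearly meet.

**Corollary 2.** *In the setting of Theorem 4, let the network be edge-transitive. Then (2) is stable for all convex costs if $\frac1p<\kappa-\frac14-\frac5{4(D-1)}$, and unstable for some costs if $\frac1p>\kappa+\frac14$.*

At high degree, the transition therefore occurs when each agent hears about one neighbor per round. For example, the ten-dimensional hypercube is stable for all costs when $p\ge0.103$, and unstable for some costs when $p\le0.097$. At these probabilities the active graph is almost never connected.

**Remark 2.** Let $R=\max_eR_e$. The matrix $(Y_{ee'}^2)$ has diagonal entries $R_e^2$ and row sums $R_e$, so $R^2\le\Lambda\le R$. Also $1/n_i\le R_e$ for $i\in e$. Hence a sequence of networks tolerates suspension probabilities tending to one, for all convex costs, if and only if $R\to0$. A single bridge permits instability whenever $p<1/3$.

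## 4 Adversarially Timed Suspensions

We now drop Assumption 2 and let an unreliable agent choose when to be absent.

**Theorem 5.** *Let $D=N=2$ and $c>0$. Suppose the link repeats a cycle of $n$ active rounds followed by four suspended rounds. For every sufficiently large $n$, there are strongly convex quadratic costs with $\limsup_k\|x^k\|^{1/k}>1$.*

The fraction $4/(n+4)$ of suspended rounds can be arbitrarily small, and no false value is ever sent. ADMM has weakly damped oscillations, and each silent period adds more to their amplitude than the following active period removes. Thus the randomness in Theorem 2 cannot be replaced by a bound on the frequency of suspensions.

## 5 Conclusion

We studied the substitution rule of ROAD as a temporary measure. In three models of random faults, it preserves exact convergence below a sharp suspension probability of one third. Networks whose links have small effective resistance tolerate far more, while adversarial timing can cause divergence at arbitrarily low frequency. It remains open whether $1/3$ is the threshold under arbitrary dependence, and whether $\Lambda$ also governs nonquadratic costs on every network.

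# Supplementary Materials

Write $\mathbf x^*=(x^*,\dots,x^*)$ and $\|v\|_H^2=\langle v,Hv\rangle$. Regard $\chi^k$ as a diagonal matrix with mean $P$, and set $\chi^0=I$. Let $\mathcal F_k=\sigma(\chi^1,\dots,\chi^k)$, which is trivial for $k\le0$. With $|B|$ the entrywise absolute value, put

$$C=\tfrac1{\sqrt2}BW^{-1/2},\qquad C_+=\tfrac1{\sqrt2}|B|W^{-1/2},\qquad A=C^TPC,\qquad M=I-A .$$

Then $C^TC+C_+^TC_+=I$, and so $M=C_+^TC_++C^T(I-P)C$. Define

$$y^k=W^{1/2}(x^k-\mathbf x^*),\qquad a^k=\tfrac1{2c}W^{-1/2}(\alpha^k+g^*),\qquad d^k=Cy^k=\tfrac1{\sqrt2}Bx^k,$$

$$h(y)=\tfrac1{2c}\big[f(\mathbf x^*+W^{-1/2}y)-f^*-\langle g^*,W^{-1/2}y\rangle\big].$$

The function $h$ is convex, $h\ge h(0)=0$, and $J=(I+\partial h)^{-1}$ is nonexpansive. Set $\eta^k=(\chi^k-P)d^k$ and $\xi^k=C^T\eta^k$. Iteration (2) becomes

$$y^k=J\big(My^{k-1}-\xi^{k-1}-a^{k-1}\big),\qquad a^k=a^{k-1}+Ay^k+\xi^k\qquad(k\ge1),\tag{3}$$

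with $Ay^0=0$ and $a^0\in\operatorname{ran}A=\operatorname{ran}C^T$.

Let $g^k\in\partial h(y^k)$ be the argument of $J$ in (3) minus $y^k$. Then $\langle g^k,y^k\rangle\ge h(y^k)\ge0$. The vector $y^k$ is $\mathcal F_{k-1}$-measurable, so $\eta^k$ and $\xi^k$ are martingale differences. Each iterate takes finitely many values, so its moments are finite.

**Lemma 1.** *Let $y^0\in\ker A$ and $a^0\in\operatorname{ran}A$ be deterministic. Drive (3) by any square-integrable martingale differences $\xi^k\in\operatorname{ran}A$, with $\xi^k=0$ for $k\le0$. Fix $T\ge1$, and truncate by resetting $y^k=0$ for $k>T$ and $\xi^k=0$ for $k\ge T$. Put $y^{-1}=y^0$ and $w^k=y^k-2y^{k-1}+y^{k-2}$. Then*

$$\sum_{k\ge1}\mathbb E\Big[4\|y^k\|_A^2+\|w^k\|_M^2+\langle4\xi^{k-1}-2\xi^{k-2},w^k\rangle-2\|\xi^k\|_{A^\dagger}^2\Big]\le K_0,\tag{4}$$

*where $K_0=2\|y^0\|^2+2\|a^0\|_{A^\dagger}^2-2\langle a^0,y^1\rangle$ does not depend on $T$.*

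*Proof.* For the truncated sequences, let $u^k=y^k-y^{k-1}$, $b^0=a^0$ and $b^k=b^{k-1}+\xi^{k-1}+Ay^k$. By (3),

$$g^k=-Mu^k-b^k-\xi^{k-1}\qquad(1\le k\le T).$$

Use this formula to redefine $g^k$ for $k>T$, where $y^k=u^{k+1}=0$. For every $k\ge1$,

$$\begin{aligned}0\ge-2\langle g^k,y^k\rangle={}&\|y^k\|_M^2-\|y^{k-1}\|_M^2+\|u^k\|_M^2+\|y^k\|_A^2\\&+\|b^k\|_{A^\dagger}^2-\|b^{k-1}+\xi^{k-1}\|_{A^\dagger}^2+2\langle\xi^{k-1},y^k\rangle .\end{aligned}$$

The vectors $b^{k-1}$, $y^{k-1}$ and $y^{k-2}$ are $\mathcal F_{k-2}$-measurable, and hence orthogonal to $\xi^{k-1}$ in expectation. Summing gives

$$\sum_{k\ge1}\mathbb E\big[\|y^k\|_A^2+\|u^k\|_M^2+2\langle\xi^{k-1},w^k\rangle-\|\xi^k\|_{A^\dagger}^2\big]\le\|y^0\|^2+\|a^0\|_{A^\dagger}^2.\tag{5}$$

Convexity also gives $\sum_{k\ge1}\langle g^k,u^{k+1}\rangle\le h(0)-h(y^1)\le0$. By summation by parts,

$$-\sum_{k\ge1}\langle b^k,u^{k+1}\rangle=\langle a^0,y^1\rangle+\sum_{k\ge1}\langle Ay^k+\xi^{k-1},y^k\rangle .$$

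Since $\mathbb E\langle\xi^{k-1},y^k-u^{k+1}\rangle=-\mathbb E\langle\xi^{k-1},w^{k+1}\rangle$, we obtain

$$\sum_{k\ge1}\mathbb E\big[\|y^k\|_A^2-\langle u^k,Mu^{k+1}\rangle-\langle\xi^{k-1},w^{k+1}\rangle\big]\le-\langle a^0,y^1\rangle.\tag{6}$$

Finally, $u^0=0$ implies $\sum\|w^k\|_M^2=2\sum(\|u^k\|_M^2-\langle u^k,Mu^{k+1}\rangle)$. Twice the sum of (5) and (6) is (4). ∎

For the original, untruncated iteration, choose $\lambda^0$ with $C^T\lambda^0=a^0$. Define

$$\lambda^k=\lambda^0+\sum_{j=1}^k\chi^jd^j,\qquad m^k=C_+y^k,\qquad s^k=(I-\chi^k)d^k,$$

$$V_k=\|m^k\|^2+\|\lambda^k\|_{P^{-1}}^2,\qquad\delta_{k+1}=\big(\|m^{k+1}-m^k\|^2+\|d^{k+1}-s^k\|^2\big)^{1/2} .$$

**Lemma 2.** *For $k\ge0$,*

$$V_{k+1}=V_k+\|s^k\|^2-\delta_{k+1}^2-2\langle g^{k+1},y^{k+1}\rangle+\langle2\lambda^k+d^{k+1},P^{-1}\eta^{k+1}\rangle .$$

*The last term has mean zero given $\mathcal F_k$.*

*Proof.* Since $a^k=C^T\lambda^k$, the update reads

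$$y^{k+1}=J\big(C_+^Tm^k+C^Ts^k-C^T\lambda^k\big).\tag{7}$$

Thus $g^{k+1}=C_+^T(m^k-m^{k+1})+C^T(s^k-d^{k+1}-\lambda^k)$, and

$$2\langle g^{k+1},y^{k+1}\rangle=\|m^k\|^2-\|m^{k+1}\|^2+\|s^k\|^2-\delta_{k+1}^2-\langle2\lambda^k+d^{k+1},d^{k+1}\rangle .$$

Combine this with

$$\|\lambda^{k+1}\|_{P^{-1}}^2-\|\lambda^k\|_{P^{-1}}^2=\langle2\lambda^k+d^{k+1},\,d^{k+1}+P^{-1}\eta^{k+1}\rangle.\qquad∎$$

We next consider quadratic costs and independent links with $p_e=p\in(0,1)$. Now $J$ is a symmetric block diagonal matrix, and (3) is linear. Therefore

$$d^k=\bar d^k+\sum_{1\le j<k}\Phi_{k-j}\eta^j,$$

where $\bar d^k$ is the solution with $\xi\equiv0$. Taking generating functions in (3), with $\omega(z)=z(2-z)/(1-z)$, gives

$$\Phi(z)=\sum_{n\ge1}\Phi_nz^n=-\omega\,CJ^{1/2}\big(I-zJ+\omega J^{1/2}AJ^{1/2}\big)^{-1}J^{1/2}C^T.\tag{8}$$

This formula defines symmetric matrices $\Phi_n$, continuous in $J$, for every $0\preceq J\preceq I$.

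Let $\operatorname{bd}$ retain only the diagonal $N\times N$ blocks of a matrix, and let $U^k=\operatorname{bd}\mathbb E[d^k(d^k)^T]$. The $\eta^j$ are uncorrelated and have covariance $pqU^j$, so

$$U^k=\operatorname{bd}\big(\bar d^k(\bar d^k)^T\big)+pq\sum_{1\le j<k}\operatorname{bd}\big(\Phi_{k-j}U^j\Phi_{k-j}\big).\tag{9}$$

**Lemma 3.** *Suppose that block diagonal matrices $0\preceq J\preceq I$ and $X\succeq0$ satisfy*

$$pq\sum_{n\ge1}\|X^{1/2}\Phi_nX^{1/2}\|_F^2>\|X\|_F^2.\tag{10}$$

*Then, for every $c>0$, iteration (2) is unstable for some strongly convex quadratic costs.*

*Proof.* Inequality (10) persists if we keep only $n\le n_0$, insert factors $\theta^n$, and replace $J$ by $(1-2\epsilon)J+\epsilon I$. Here $n_0$ is large, $\theta<1$ is close to one, and $\epsilon>0$ is small. The new $J$ corresponds to the Hessians $2cn_i(J_i^{-1}-I)\succ0$.

On symmetric block diagonal matrices, define

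$$\mathcal K(Z)=pq\sum_{n\le n_0}\theta^n\operatorname{bd}(\Phi_nZ\Phi_n).$$

This map preserves the semidefinite order and is self-adjoint for the trace inner product. Since $\langle X,\mathcal KX\rangle>\|X\|_F^2$, the spectral theorem shows that $\mathcal K^jX$ is unbounded.

For each $l=1,\dots,N$, choose the linear terms of the costs so that $x_i^1$ is $i$ times the $l$th coordinate vector. Let $U$ be the sum of $\sum_k\theta^kU^k$ over these $N$ instances.

Suppose $U$ is finite. The terms with $k=1$ give $U\succ0$, and (9) gives $\mathcal KU\preceq U$. Choosing $K$ with $X\preceq KU$, we get $0\preceq\mathcal K^jX\preceq KU$ for all $j$, a contradiction. Hence $\sum_k\theta^k\mathbb E\|d^k\|^2=\infty$ for one of the instances, and that instance is unstable. ∎

**Lemma 4.** *Let $J$ be an orthogonal projection. Write $pCJC^T=\sum_l\nu_l\psi_l\psi_l^T$, with orthonormal $\psi_l$ and $0<\nu_l\le p$. Then*

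$$\Phi(z)=-\frac1p\sum_l\phi_{\nu_l}(z)\psi_l\psi_l^T,\qquad\phi_\nu(z)=\frac{\nu z(2-z)}{1-2(1-\nu)z+(1-\nu)z^2}.$$

*In the $\ell^2$ norm of Taylor coefficients,*

$$\|\phi_\nu\|^2=\frac{2+3\nu}{4-3\nu}.$$

*Moreover, $\|\phi_\nu-\phi_{\nu'}\|\to0$ if $\nu\to0$ and $\nu'=\nu+\mathcal O(\nu^2)$.*

*Proof.* The first formula is (8) restricted to $\operatorname{ran}J$. The denominator of $\phi_\nu$ equals $(1-\zeta z)(1-\bar\zeta z)$, where $\zeta=1-\nu+\mathrm i\sqrt{\nu(1-\nu)}$ and $|\zeta|^2=1-\nu<1$. The norm follows from the standard variance formula for a stable second-order filter,

$$\Big\|\frac{b_0+b_1z}{1-a_1z-a_2z^2}\Big\|^2=\frac{(1-a_2)(b_0^2+b_1^2)+2a_1b_0b_1}{(1+a_2)\big((1-a_2)^2-a_1^2\big)} .$$

On $|z|=1$, both factors of the denominator have modulus at least $\nu/2$, and one has modulus at least $\operatorname{Im}\zeta$. Thus $\sup_{|z|=1}|\phi_\nu|=\mathcal O(\nu^{-1/2})$. The last claim follows from Parseval's identity and

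$$\phi_\nu-\phi_{\nu'}=\frac{\nu-\nu'}{\nu'}\,\phi_{\nu'}(1-\phi_\nu).\qquad∎$$

## A Proof of Theorem 1

Let $Z=\sum_k\|d^k\|^2$, so that $\mathbb EZ<\infty$. Since $\|s^k\|\le\|d^k\|$, Lemma 2 gives

$$\sum_{k\ge1}\mathbb E\big[\delta_k^2+2h(y^k)\big]\le V_0+\mathbb EZ.\tag{11}$$

**Almost sure convergence.** Lemma 2 gives $\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k+\|s^k\|^2$. A nonnegative adapted sequence that satisfies such an inequality, with almost surely summable nonnegative errors, converges almost surely [15].

The number $\sqrt{V_k}$ is the distance, in a fixed Euclidean norm, between

$$\pi^k=\Big(C_+W^{1/2}x^k,\ \sum_{j=1}^k\chi^jd^j\Big)\quad\text{and}\quad\big(C_+W^{1/2}\mathbf x^*,\,-\lambda^0\big).$$

Let $\mathcal Z$ be the set of points of the second kind, over all admissible $(x^*,g^*,\lambda^0)$. By considering a countable dense subset, we see that almost surely the distance from $\pi^k$ to every point of $\mathcal Z$ converges.

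Almost surely $d^k\to0$ and $\delta_k\to0$. Hence $Bx^k\to0$ and $x^{k+1}-x^k\to0$, while $(x^k,\alpha^k)$ is bounded. The graph of $\partial f$ is closed, so by (2) every cluster point satisfies

$$B\bar x=0,\qquad-\bar\alpha\in\partial f(\bar x),\qquad\sum_i\bar\alpha_i=0.$$

As $\alpha^k=2cW^{1/2}C^T\sum_{j\le k}\chi^jd^j$, every cluster point of $\pi^k$ lies in $\mathcal Z$. The distance to such a point converges, and its limit must be zero. Thus $\pi^k$ converges, and $x^k$ converges to a consensus minimizer.

**Mean-square convergence.** Davis's inequality [16] bounds the expected maximal modulus of a martingale started at zero by a universal constant times the expected square root of its quadratic variation. Apply it to $\sum_k\langle2\lambda^k,P^{-1}\eta^{k+1}\rangle$ in Lemma 2. With $V_T^*=\max_{k\le T}V_k$ and a constant $K$ depending only on $P$,

$$\mathbb EV_T^*\le V_0+K\,\mathbb EZ+K\sqrt{\mathbb EV_T^*\;\mathbb EZ}.$$

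So $\sup_kV_k$ is integrable. Since $\|y^k\|^2\le V_k+Z$, dominated convergence applies.

**Rate.** Let $\hat y_T=\frac1T\sum_{k=1}^Ty^k$. By (11) and convexity, $\mathbb Eh(\hat y_T)=\mathcal O(1/T)$. The vector $TPC\hat y_T=\lambda^T-\lambda^0-\sum_{k\le T}\eta^k$ is bounded in mean square, so $\mathbb E\|C\hat y_T\|=\mathcal O(1/T)$. Finally,

$$f(\hat x_T)-f^*=2c\big(h(\hat y_T)+\langle\lambda^0,C\hat y_T\rangle\big).\qquad∎$$

## B Proof of Theorem 2

### B.1 Parts (a) and (c)

Use the truncated sequences of Lemma 1, with $d^k=\eta^k=0$ for $k\le0$. Put $S_e=\sum_k\mathbb E\|d_e^k\|^2$, so that $\sum_k\mathbb E\|\eta_e^k\|^2\le p_eq_eS_e$. We bound $S_e$ uniformly in $T$.

The matrix $P^{1/2}CA^\dagger C^TP^{1/2}$ is a projection, so $\|\xi^k\|_{A^\dagger}^2\le\|\eta^k\|_{P^{-1}}^2$. With $\Gamma^k=d^k-2d^{k-1}+d^{k-2}$, inequality (4) implies

$$K_0\ge\sum_e(4-6q_e)S_e+\sum_k\mathbb E\Big[\|C_+w^k\|^2+\sum_eq_e\|\Gamma_e^k\|^2+\langle4\eta^{k-1}-2\eta^{k-2},\Gamma^k\rangle\Big].\tag{12}$$

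Fix a link and omit its index. Set

$$t=\frac{3q}5,\qquad v^k=d^k-\frac{4t}{1+t}d^{k-1}+td^{k-2}.$$

Comparing the coefficients at lags $0$, $1$ and $2$ gives

$$q\sum_k\|\Gamma^k\|^2=\frac53\sum_k\|v^k\|^2-\frac{5(1-t)^4}{3(1+t)^2}\sum_k\|d^k\|^2 .$$

Let $r_j=\sum_k\mathbb E\langle\eta^{k-j},d^k\rangle$, which vanishes for $j\le0$. The contribution of this link to the last term of (12) is

$$8r_1-2r_2=\frac8{1+t}\,r_1-2\sum_k\mathbb E\langle\eta^{k-2},v^k\rangle .$$

We now treat all links together. Let

$$\tilde y^k=y^k-\mathbb E[y^k\mid\mathcal F_{k-2}],\qquad\bar v^k=\mathbb E[v^k\mid\mathcal F_{k-2}],\qquad\zeta_e^k=\frac{4\eta_e^{k-1}}{1+t_e}.$$

Then $v^k=\bar v^k+C\tilde y^k$ is an orthogonal decomposition in mean square, and $\mathbb E\|C_+w^k\|^2\ge\mathbb E\|C_+\tilde y^k\|^2$. Apart from the multiples of $S_e$ found above, the right side of (12) is therefore at least

$$\sum_k\mathbb E\Big[\tfrac53\|\bar v^k\|^2-2\langle\eta^{k-2},\bar v^k\rangle\Big]+\sum_k\mathbb E\Big[\|\tilde y^k\|^2+\tfrac23\|C\tilde y^k\|^2+2\langle\zeta^k,C\tilde y^k\rangle\Big].$$

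The first bracket is at least $-\frac35\|\eta^{k-2}\|^2$. In the second, split the inner product in proportions $\tau$ and $1-\tau$ and complete both squares. This gives the lower bound

$$-\tau^2\|C^T\zeta^k\|^2-\tfrac32(1-\tau)^2\|\zeta^k\|^2 .$$

Conditioning on $\mathcal F_{k-2}$ shows that

$$|\mathbb E\langle\zeta_e^k,\zeta_{e'}^k\rangle|\le\tfrac12|\gamma_{ee'}|\big(\mathbb E\|\zeta_e^k\|^2+\mathbb E\|\zeta_{e'}^k\|^2\big).$$

If every $\rho_e\le\rho$, it follows that

$$\mathbb E\|C^T\zeta^k\|^2=\sum_i\frac1{2n_i}\mathbb E\Big\|\sum_{e\ni i}B_{ei}\zeta_e^k\Big\|^2\le\rho\,\mathbb E\|\zeta^k\|^2 .$$

Choose $\tau=3/(3+2\rho)$. The second bracket then has mean at least $-\frac{3\rho}{3+2\rho}\mathbb E\|\zeta^k\|^2$. Altogether $\sum_e\mu(q_e)S_e\le K_0$, where

$$\mu(q)=4-6q-\frac{5(1-t)^4}{3(1+t)^2}-q(1-q)\Big(\frac35+\frac{48\rho}{(3+2\rho)(1+t)^2}\Big).$$

Substituting $q=5t/3$ yields

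$$3(1+t)^2\mu=\begin{cases}7-34t-4t^2-3t^3,&\rho=9/10,\\ 7-37t+t^2-3t^3,&\rho=1.\end{cases}$$

Both polynomials decrease for $t\ge0$. The first equals $0.016$ at $t=1/5$, that is, at $q=1/3$. The second exceeds $0.022$ at $t=0.189$, that is, at $q=0.315$. Thus every $\mu(q_e)$ is positive, and letting $T\to\infty$ proves stability. ∎

### B.2 Part (b)

Write $p=1-q$. If round $k$ is suspended, then $\lambda^k=\lambda^{k-1}$ and $s^k=d^k$. By (7) and the nonexpansiveness of $J$,

$$\delta_{k+1}=\|y^{k+1}-y^k\|\le\|C_+^T(m^k-m^{k-1})+C^T(d^k-s^{k-1})\|\le\delta_k.\tag{13}$$

Assign each round $1\le k\le T$ to the last active round $\tau<k$, recalling that round $0$ is active. Fix $\tau$, and condition on a history up to $\tau$ in which round $\tau$ is active.

The rounds $\tau+1,\dots,\tau+n-1$ are all suspended with probability $q^{n-1}$. On this event $\delta_{\tau+n}$ has a deterministic value $\epsilon_n$. Since $s^\tau=0$, we also have $\|d^{\tau+n}\|\le\epsilon_1+\dots+\epsilon_n$. Reset $\epsilon_n=0$ for $\tau+n>T$. By (13), the sequence $\epsilon_n$ is nonincreasing.

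The rounds assigned to $\tau$ contribute $\sum_jq^{j-1}\epsilon_j^2$ to the conditional mean of $\sum_{k\le T}\delta_k^2$. Their contribution to that of $\sum_{k\le T}\|s^k\|^2$ is at most

$$\sum_{n\ge1}nq^n\sum_{j\le n}\epsilon_j^2=\sum_{j\ge1}q^{j-1}\epsilon_j^2\Big(\frac{qj}p+\frac{q^2}{p^2}\Big)\le\frac{q(1+q)}{p^2}\sum_{j\ge1}q^{j-1}\epsilon_j^2 .$$

The last step is Chebyshev's inequality for oppositely ordered sequences, with probability weights $pq^{j-1}$.

Summing over $\tau$ and using Lemma 2, we get

$$\sum_{k\le T}\mathbb E\|s^k\|^2\le\frac{q(1+q)}{p^2}\sum_{k\le T}\mathbb E\delta_k^2,\qquad\sum_{k\le T}\mathbb E\delta_k^2\le V_0+\sum_{k\le T}\mathbb E\|s^k\|^2 .$$

The factor $q(1+q)/p^2$ is below one exactly when $q<1/3$. Both sums are then bounded in $T$, and $\|d^{k+1}\|\le\|s^k\|+\delta_{k+1}$ gives stability. ∎

## C Proof of Theorem 3

First let $D=2$, where a common outage is the same as an independent link. Take $N=1$, $J=I$ and $X=1$. Lemma 4 applies with the single eigenvalue $\nu=p$, and (10) becomes

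$$\frac qp\cdot\frac{2+3p}{4-3p}>1 .$$

This is equivalent to $q>1/3$. Lemma 3 provides an unstable pair of costs $F_1,F_2$.

On a general bipartite network, let $f_i=n_iF_1$ on one side and $f_i=n_iF_2$ on the other. Divide (2) by $n_i$. By induction, under common outages each pair $(x_i^k,\alpha_i^k/n_i)$ equals the corresponding pair of the two-agent iteration. ∎

## D Proof of Theorem 4

Here $M\succeq qI$ and $CA^\dagger C^T=Y/p$. In (4) we may therefore use

$$\|w^k\|_M^2+\langle4\xi^{k-1}-2\xi^{k-2},w^k\rangle\ge-\tfrac1q\|2\xi^{k-1}-\xi^{k-2}\|^2 .$$

For any martingale differences $\xi^k=C^T\eta^k$ driving (3), this gives

$$4p\sum_{k\le T}\mathbb E\|d^k\|^2\le K_0+\sum_{k<T}\mathbb E\Big[\frac2p\|\eta^k\|_Y^2+\frac5q\|C^T\eta^k\|^2\Big].\tag{14}$$

### D.1 Part (a)

With independent links, the bracket in (14) has mean

$$\sum_{e=\{i,j\}}\Big(2qR_e+\frac{5p}2\Big(\frac1{n_i}+\frac1{n_j}\Big)\Big)\mathbb E\|d_e^k\|^2 .$$

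By hypothesis each coefficient is below $4p$. The sum can be absorbed into the left side, which proves stability. ∎

### D.2 Part (b)

Take $N=1$, $J=I$ and $X=I$. The $D-1$ eigenvalues in Lemma 4 sum to $pD/2$, so their mean is at least $p/2$. The function $(2+3\nu)/(4-3\nu)$ is increasing and convex on $[0,1]$. By Jensen's inequality, (10) holds if

$$\kappa<\frac{2q}p\cdot\frac{4+3p}{8-3p}=\frac1p+\frac{1-6p}{8-3p}.$$

Since $\kappa\ge2$, the hypothesis gives $p<4/9$. The last fraction is then at least $-1/4$, so Lemma 3 applies. ∎

### D.3 Part (c)

Applying (14) with $\eta\equiv0$ shows that $\bar U=\sum_k\operatorname{bd}(\bar d^k(\bar d^k)^T)$ is finite.

Next apply (14) with $y^0=a^0=0$, with $\eta^1$ equal to an arbitrary fixed vector times a fair random sign, and with all other $\eta^k=0$. Then $K_0=0$, and we obtain

$$pq\sum_n\Phi_n^2\preceq\Big(\frac q{2p}+\frac54\Big)I .$$

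For the actual iteration, let $U=\sum_{k\le T}U^k$, with diagonal blocks $U_e$, and let $\hat U=YUY$. Since $\Phi_n=Y\Phi_nY$,

$$\operatorname{tr}(U\Phi_nU\Phi_n)=\operatorname{tr}(\hat U\Phi_n\hat U\Phi_n)\le\operatorname{tr}(\hat U^2\Phi_n^2).$$

Also,

$$\|\hat U\|_F^2=\sum_{e,e'}Y_{ee'}^2\operatorname{tr}(U_eU_{e'})\le\Lambda\|U\|_F^2 .$$

Sum (9) over $k\le T$ and take the trace inner product with $U$. This yields

$$\|U\|_F^2\le\|\bar U\|_F\|U\|_F+\Big(\frac q{2p}+\frac54\Big)\Lambda\|U\|_F^2 .$$

The last coefficient is below one when $1/p<2/\Lambda-3/2$. Hence $U$ is bounded in $T$. ∎

### D.4 Part (d)

Choose $u_1,\dots,u_D\in\mathbb R^{D-1}$ so that the matrix with rows $(u_i-u_j)^T$, indexed by the oriented links, has orthonormal columns spanning $\operatorname{ran}B$. Let $J_i$ be the orthogonal projection of $\mathbb R^D$ onto

$$\{(v,\epsilon\langle u_i,v\rangle):v\in\mathbb R^{D-1}\}.$$

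The numbers $\nu_l/p$ of Lemma 4 are the nonzero eigenvalues of the form $\|Cy\|^2$ on $\operatorname{ran}J$. For a corresponding eigenvector $y$, we have $\psi_l=Cy/\|Cy\|$. In the coordinates $y_i=\sqrt{n_i}\,(v_i,\epsilon\langle u_i,v_i\rangle)$, the Rayleigh quotient is

$$\frac{\sum_{\{i,j\}}\big[\|v_i-v_j\|^2+\epsilon^2(\langle u_i,v_i\rangle-\langle u_j,v_j\rangle)^2\big]}{2\sum_in_i\big[\|v_i\|^2+\epsilon^2\langle u_i,v_i\rangle^2\big]}.$$

Both forms are affine in $\epsilon^2$. At $\epsilon=0$, the kernel of the numerator consists of the constant families $v_i=v$. On these the numerator equals $\epsilon^2\|v\|^2$, and the denominator equals $(4E+\mathcal O(\epsilon^2))\|v\|^2$.

First-order perturbation theory for symmetric eigenproblems now gives $D-1$ eigenvalues $\epsilon^2/(4E)+\mathcal O(\epsilon^4)$, with normalized eigenvectors within $\mathcal O(\epsilon^2)$ of constant families. The remaining eigenvalues stay bounded away from zero.

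Let $\Pi$ be the projection onto the last coordinate of $\mathbb R^D$. For a small eigenvalue, $Cy$ has blocks

$$\tfrac{\epsilon}{\sqrt2}\big(0,\langle u_i-u_j,v\rangle\big)+\mathcal O(\epsilon^2).$$

The sum of $\psi_l\psi_l^T$ over the small eigenvalues therefore tends to $Y\otimes\Pi$. For the remaining eigenvalues, $(I\otimes\Pi)\psi_l=\mathcal O(\epsilon)$.

Let $\sigma\ge0$ be a unit Perron eigenvector of $(Y_{ee'}^2)$, and put $X=\operatorname{diag}(\sigma)\otimes\Pi$. By Lemma 4, all $\phi_{\nu_l}$ are bounded in norm. Those of the small eigenvalues differ by $o(1)$, and their squared norms tend to $1/2$. As $\epsilon\to0$, the left side of (10) thus tends to

$$\frac q{2p}\sum_{e,e'}\sigma_e\sigma_{e'}Y_{ee'}^2=\frac{q\Lambda}{2p}.$$

This exceeds $\|X\|_F^2=1$ when $1/p>2/\Lambda+1$, and Lemma 3 applies. ∎

## E Proof of Theorem 5

Let $\varphi=\pi/(n+2)$ and $\nu=\sin^2\varphi$. For a deterministic schedule, (3) reads

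$$a^k=a^{k-1}+\chi^kC^TCy^k,\qquad y^{k+1}=J\big(y^k-\chi^kC^TCy^k-a^k\big).$$

First let $J_1,J_2$ be the projections onto the unit vectors $\ell_{1,2}=(\cos\varphi,\pm\sin\varphi)$. The vector $\psi=(\ell_1,\ell_2)/\sqrt2$ satisfies $J\psi=\psi$ and $JC^TC\psi=\nu\psi$. For $k\ge1$ we have $y^k\in\operatorname{ran}J$. Hence, in round $k$, the pair $(\langle\psi,y^k\rangle,\langle\psi,a^{k-1}\rangle)$ is multiplied by

$$G_1=\begin{pmatrix}1-2\nu&-1\\ \nu&1\end{pmatrix}\ \text{ if the link is active},\qquad G_0=\begin{pmatrix}1&-1\\0&1\end{pmatrix}\ \text{ otherwise}.$$

The eigenvalues of $G_1$ are $e^{\pm\mathrm i\varphi}\cos\varphi$. Using $n\varphi=\pi-2\varphi$, we find $\det(G_0^4G_1^n)=\cos^{2n}\varphi$ and

$$\operatorname{tr}(G_0^4G_1^n)=\cos^n\varphi\,\big(2\cos n\varphi-4\tan\varphi\sin n\varphi\big)=-(2+4\nu)\cos^n\varphi .$$

So $G_0^4G_1^n$ has a real eigenvalue of modulus $(\sqrt{1+\nu}+\sqrt\nu)^2\cos^n\varphi$. The logarithm of this modulus is $(2-\pi/2)\varphi+\mathcal O(\varphi^2)$, which is positive for large $n$.

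The initial pair is $(\langle\psi,y^0-a^0\rangle,\langle\psi,a^0\rangle)$, where $y^0=-(x^*,x^*)$ and $a^0=(g_1^*,-g_1^*)/(2c)$. Since $\sin\varphi\cos\varphi\ne0$, we can choose $x^*$ and $g_1^*=-g_2^*$ so that this pair is the expanding eigenvector.

Consider the linear map that advances the full state $(y^k,a^{k-1})$ by one period. For some circle of radius greater than one that avoids its spectrum, the initial state has a nonzero spectral component outside that circle. The initial state and the spectral projection are both continuous in $J$. The component therefore remains nonzero when $J$ is replaced by $(1-2\epsilon)J+\epsilon I$ with small $\epsilon>0$.

The new $J$ is realized by the strongly convex costs

$$f_i(x)=\langle g_i^*,x\rangle+c\,\big\langle x-x^*,(J_i^{-1}-I)(x-x^*)\big\rangle .$$

For these costs the full state grows exponentially. Since $\|a^k\|\le\|a^0\|+\sum_{j\le k}\|y^j\|$, we conclude that $\limsup_k\|x^k\|^{1/k}>1$. ∎
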